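# The Cost of Chatter in Hybrid Output-Feedback Control of Saturated ADT Switched Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, for a class of saturated plants under average dwell-time (ADT) switching, how the best output-feedback $\mathcal L_2$ gain grows with the chatter bound $N_0$. The plants have order $n\ge2$, full actuation, one mode-dependent sensor and observable modes, and they satisfy explicit instability conditions. In the architecture of Wu and Yuan, which combines constant mode-dependent matrices with a deadzone loop and linear resets, the gain grows at least like $\rho^{N_0}$ whatever the controller order. The base $\rho>1$ solves a scalar equation. It is sharp within a factor independent of the ADT, and exact for planar two-mode plants. If the controller matrices may also depend on a fixed number of recent switches, and there are at least $n$ modes, the optimal growth is exactly of order $N_0^{n-1}$. If only the sensor switches, a Kalman-type controller keeps the gain bounded. The lower bounds hold at every disturbance energy level, and the upper bounds at sufficiently small levels. A three-mode example has an explicit positive ADT threshold within the architecture, although a Kalman-type controller needs no dwell time.

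## 1 Introduction

Average dwell time is a standard description of switching that is slow in the long run [1]. It has two parameters: the average time $\tau_a$ between switches, and the chatter bound $N_0$, which limits the size of a burst. Synthesis methods concentrate on $\tau_a$. They seek Lyapunov functions that decay at rate $\lambda_0$ and jump by at most a factor $\mu$, and conclude stability and a weighted $\mathcal L_2$ gain when $\tau_a>\ln(\mu)/\lambda_0$ [1, 2]. The resulting trajectory estimates contain the factor $\mu^{N_0/2}$.

For output feedback, Yuan and Wu [3] made this synthesis convex by resetting the controller state at each switch. Wu and Yuan [4] recently included actuator saturation, using a deadzone loop of the kind studied in [5]. Their linear matrix inequalities (LMIs) use quadratic Lyapunov functions and controllers of plant order. One may hope that better Lyapunov functions, more controller states or better resets would remove the exponential factor. One may also try gains that depend on a clock [6] or on recent modes [7].

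Existing necessary conditions do not decide this. Converse Lyapunov theorems for ADT [8] and criteria for finite $\mathcal L_2$ gain [9] concern a given system. The closest work is that of Blanchini and Miani [10] and Blanchini, Miani and Mesquine [11], who established duality and separation for linear scheduled compensators under arbitrary switching. Those results concern the existence of a stabilizer, not its gain as a function of $N_0$. Alves Lima, Della Rossa and Girard [12] recently showed that memory is unnecessary for discrete-time state-feedback stabilization, and named output feedback as future work. We know of no earlier growth law in $N_0$ that covers output-feedback controllers of all orders.

Our objective is to find such laws for fully actuated plants with one sensor and observable modes. There are three contributions.

First, under a condition (B1) on unstable zeros, the architecture of [4] has a gain exponential in $N_0$, whatever its order. We find the base within a constant factor, and exactly for planar two-mode plants (Theorem 1).

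Second, under a diagonal dominance condition (B2) on $n$ modes, scheduling on the last $m$ switches gives optimal growth $N_0^{n-1}$ for fixed $m$ and $\tau_a$. If only the sensor switches, the law is $(1+N_0/m)^{n-1}$ in both parameters (Theorem 2), and a classical observer with unlimited memory gives a bounded gain (Theorem 3). For these plants the growth is therefore caused by the controller structure.

Third, we give a plant for which the ADT threshold of the architecture can be computed exactly. We also show that the numerical example of [4] can be locally stabilized under arbitrary switching.

The lower bounds start by transposing the closed loop, as in the duality of [10, 11]. The transposed controller must act without knowing the next switch. We combine this observation with the classical constraints imposed by unstable zeros, peaking and fast control [13, 14, 15].

The notation is as follows. We write $\mathbf I[1,k]=\{1,\dots,k\}$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_2$ and $\|\cdot\|_{[t,t']}$ for the $\mathcal L_2$ norms on $[0,\infty)$ and $[t,t']$. Positive constants $K,\kappa$ may change from line to line. They depend only on the plant and on the weight $\lambda$ introduced below, never on $N_0$, $\tau_a$, $m$ or the controller.

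Section 2 collects preliminary facts. Section 3 formulates the problem and proves the bounds. Section 4 treats the examples, and Section 5 concludes.

## 2 Preliminaries

A switching signal is a right-continuous, piecewise constant map $\sigma:[0,\infty)\to\mathbf I[1,N_p]$. For $N_0\ge1$ and $\tau_a>0$, let $\mathcal S(N_0,\tau_a)$ be the set of signals with at most $N_0+(t'-t)/\tau_a$ switches in each interval $[t,t']$. If such a signal is reversed on $[0,T]$ and then held constant, it remains in $\mathcal S(N_0,\tau_a)$.

We use the usual ADT timer $\theta$ [16]. It starts at $N_0$, increases at rate $1/\tau_a$ while below $N_0$, and drops by one at each switch. A signal is *admissible* if $\theta\ge0$ at all times. Admissible signals belong to $\mathcal S(N_0,\tau_a)$.

Let $A_i\in\mathbb R^{n\times n}$ and $c_i\in\mathbb R^n$, with $n\ge2$ and each $(c_i^T,A_i)$ observable. Put $\bar a=\max_i\|A_i\|$. Define $q_i$ by

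$$c_i^TA_i^lq_i=0\quad(0\le l\le n-2),\qquad c_i^TA_i^{n-1}q_i=1.\tag{1}$$

Thus $q_i$ is the direction that sensor $i$ detects last. The vectors $q_i,A_iq_i,\dots,A_i^{n-1}q_i$ form a basis, so there is a unique polynomial $\pi_{ij}$ of degree less than $n$ with

$$q_j=\pi_{ij}(A_i)q_i.$$

Its coefficient of degree $n-1$ is $g_{ij}=c_i^Tq_j$.

For a single sensor, the following estimate is classical [15].

**Lemma 1.** *Let $(c_i^T,A)$ be observable for every $i$. There is $h_0>0$ such that, for all $h\le h_0$, all $x$ and all switching signals,*

$$\int_0^h\big(c_{\sigma(r)}^Te^{-Ar}x\big)^2dr\ge\kappa h^{2n-1}|x|^2.$$

*Proof.* Some mode $i$ is active on a fraction at least $1/N_p$ of $[0,h]$. By Taylor's formula, $c_i^Te^{-Ahr}x=Q(r)+O(h^n|x|)$ for $r\in[0,1]$, where $\deg Q<n$. Observability gives $\max_{[0,1]}|Q|\ge\kappa h^{n-1}|x|$ for $h\le1$.

The Remez inequality [17] states that $\max_{[0,1]}|Q|\le(4/\operatorname{meas}E)^{n-1}\sup_E|Q|$ for every $E\subset[0,1]$ of positive measure. Hence $|Q|\ge\kappa h^{n-1}|x|$ outside a set of measure at most $1/(2N_p)$. For small $h$ this dominates the remainder, and integration proves the claim. *Q.E.D.*

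## 3 Limits of Hybrid Control Synthesis

### 3.1 Problem Statement

Consider the following case of the plant in [4], with $w=(w_1,w_2)$:

$$\dot x=A_\sigma x+w_1+\operatorname{sat}(u),\qquad z=(x,\operatorname{sat}(u)),\qquad y=c_\sigma^Tx+w_2.\tag{2}$$

Saturation acts componentwise with positive limits, and $\operatorname{dz}(u)=u-\operatorname{sat}(u)$. Full actuation isolates the cost of sensing. The lower bounds hold, with the same proofs, if $\operatorname{sat}(u)$ enters through arbitrary mode-dependent matrices.

A hybrid controller has the form

$$\begin{aligned}\dot x_k&=A_kx_k+B_{k1}y+B_{k2}\operatorname{dz}(u),\\ u&=C_kx_k+D_{k1}y+D_{k2}\operatorname{dz}(u),\\ x_k^+&=\Delta x_k\quad\text{at switches}.\end{aligned}\tag{3}$$

Its order is arbitrary, and it may be designed for the given $N_0$ and $\tau_a$.

- It has **memory $0$** if its flow matrices depend only on the current mode and $\Delta=\Delta_{ij}$ depends only on the transition. This is the architecture of [4].
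- It has **memory $m\ge1$** if its matrices, including $\Delta$, depend on $t$, the current mode, the last $m$ switching instants, and the modes on either side of those instants. Along each signal they must be measurable and locally bounded.

A controller *achieves $(s,\gamma)$ with weight $\lambda\ge0$* on a set of signals if

$$\int_0^Te^{-\lambda t}|z|^2dt\le\gamma^2\|w\|_2^2$$

for every signal in the set, every $w$ with $\|w\|_2\le s$, and every solution on an interval $[0,T]$ that starts at zero. The weight is zero unless mentioned. Let $\gamma_m(N_0,\tau_a)$ be the infimum of the gains achieved on $\mathcal S(N_0,\tau_a)$, over all controllers of memory $m$ and all $s>0$.

When $g_{ij}\ne0$, let $\zeta_1,\dots,\zeta_{n-1}$ be the zeros of $\pi_{ij}$ and set

$$P_{ij}(\alpha)=|g_{ij}|\prod_{l=1}^{n-1}\big(\operatorname{Re}\zeta_l-\lambda/2+\alpha\big).$$

Each theorem uses one of the following assumptions.

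**(B1)** $g_{12}g_{21}\ne0$, all zeros of $\pi_{12}$ and $\pi_{21}$ have real part greater than $\lambda/2$, and $P_{12}(0)P_{21}(0)>1$.

**(B2)** $N_p\ge n$, and some positive multiples $\bar q_1,\dots,\bar q_n$ of $q_1,\dots,q_n$ form a basis in which $A_i\bar q_i=\sum_jM_{ij}\bar q_j$ with $M_{ii}>\sum_{j\ne i}|M_{ij}|$ for $i\in\mathbf I[1,n]$.

**(B3)** $\int_0^1(c_\sigma^Tx)^2dt\ge\kappa|x(0)|^2$ along every solution of $\dot x=A_\sigma x$, for every switching signal.

Conditions (B1) and (B2) are typical of sufficiently unstable plants. Adding $aI$ to every $A_i$ leaves the $q_i$ unchanged, and adds $a$ to each zero and each $M_{ii}$. So for large $a$, (B1) holds if $g_{12}g_{21}\ne0$, and (B2) holds if $\det[q_1,\dots,q_n]\ne0$.

These rational functions of the data are nonzero almost everywhere, even among plants with a common $A$. Indeed, $g_{ij}=1$ for identical modes. For diagonal $A$ with distinct eigenvalues, each $q_i$ can be any vector without zero entries. A common $A$ also gives (B3), by Lemma 1 applied to $-A$.

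Under (B1), put $P=\sqrt{P_{12}P_{21}}$. On $[0,\infty)$ the function $\ln P$ is positive, increasing, concave and sublinear. Hence there is a unique $\beta>0$ with $\beta\tau_a=\ln P(\beta)$. Define

$$\rho=e^{\beta\tau_a}=P(\beta).\tag{4}$$

Then $\rho>P(0)>1$ for every $\tau_a$. As $\tau_a\to0$, $\rho$ is of order $(\tau_a^{-1}\ln\tau_a^{-1})^{n-1}$.

### 3.2 Controllers with Mode-Dependent Matrices

Fix $T>0$ and a signal $\hat\sigma$ on $[0,T]$, and run (2)–(3) under $\sigma(t)=\hat\sigma(T-t)$. The *transposed loop* is

$$\dot p=A_{\hat\sigma}^Tp+c_{\hat\sigma}v,\qquad \dot p_k=A_k^Tp_k+C_k^Tp,\qquad v=B_{k1}^Tp_k+D_{k1}^Tp,\tag{5}$$

with $p_k^+=\Delta^Tp_k$ at switches. The controller matrices in (5) at time $t$ are those used by (3) at time $T-t$. The state $p$ is continuous.

**Lemma 2.** *Suppose that a controller of any memory achieves $(s,\gamma)$ with weight $\lambda$ on $\mathcal S(N_0,\tau_a)$, where $s>0$. If $\hat\sigma$ is admissible, $|p(0)|=1$ and $p_k(0)=0$, then*

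$$\|(p,v)\|_{[0,T]}+|p(T)|\le K(1+\gamma)e^{\lambda T/2}.$$

*Proof.* Take $w(t)=\varepsilon\,(p,v)(T-t)$ on $[0,T]$ and $w=0$ afterwards. This disturbance is bounded. For small $\varepsilon>0$ we have $\|w\|_2\le s$, and the input of the unsaturated loop stays within the saturation limits on $[0,T]$. That linear solution therefore solves (2)–(3).

The pairing $p(T-t)^Tx(t)+p_k(T-t)^Tx_k(t)$ is unchanged by resets. Between resets its derivative is $p(T-t)^Tw_1(t)+v(T-t)w_2(t)$. Hence

$$p(0)^Tx(T)=\|(p,v)\|_{[0,T]}\,\|w\|_2.$$

Integrating the derivative of $|x|^2$ in (2) gives

$$|x(T)|\le K\big(\|z\|_{[0,T]}+\|w\|_2\big)\le K(1+\gamma)e^{\lambda T/2}\|w\|_2.$$

This bounds $\|(p,v)\|_{[0,T]}$. Finally, the first equation of (5) gives $|p(T)|^2\le1+K\|(p,v)\|_{[0,T]}^2$. *Q.E.D.*

For memory $0$, system (5) does not depend on $T$, and $p(t)$ depends on $\hat\sigma$ only through its values before $t$. In mode $i$, the component $q_i^Tp$ can be kept bounded only by an excursion of $q_j^Tp$. A switch to $j$ during that excursion restarts the same problem at a larger amplitude.

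**Lemma 3.** *Assume (B1). Fix a controller of memory $0$, any initial state of (5), and $i_0\in\{1,2\}$. Let $G$ be the supremum of $e^{-\lambda t/2}|p(t)|$ over $t\ge0$ and all admissible $\{1,2\}$-valued signals starting in mode $i_0$. Then*

$$G\ge\kappa\rho^{N_0-1}|q_{i_0}^Tp(0)|.$$

*Proof.* Assume $G<\infty$. Write $\tilde p=e^{-\lambda t/2}p$ and $\{i,j\}=\{1,2\}$.

*Step 1: one mode.* Suppose that an admissible signal stays in mode $i$ from time $t$ on, and that

$$|q_j^T\tilde p(t+r)|\le d_1e^{-\beta r}+d_2\qquad(r>0),$$

with $d_1,d_2\ge0$. We claim that

$$|q_i^T\tilde p(t)|\le\frac{d_1}{P_{ij}(\beta)}+\frac{d_2}{P_{ij}(0)}.\tag{6}$$

Using the zeros of $\pi_{ij}$, set $f_0=q_i$, $f_l=(A_i-\zeta_lI)f_{l-1}$ and $\xi_l=f_l^T\tilde p$. Then $g_{ij}\xi_{n-1}=q_j^T\tilde p$. By (1), $c_i^Tf_{l-1}=0$ for $l\le n-1$, so $v$ drops out and

$$\dot\xi_{l-1}=(\zeta_l-\lambda/2)\xi_{l-1}+\xi_l.$$

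Since $\xi_{l-1}$ is bounded and $\operatorname{Re}\zeta_l>\lambda/2$,

$$\xi_{l-1}(t')=-\int_0^\infty e^{-(\zeta_l-\lambda/2)r}\xi_l(t'+r)\,dr\qquad(t'\ge t).$$

Passing from $\xi_l$ to $\xi_{l-1}$ thus divides the decaying term of the bound by $\operatorname{Re}\zeta_l-\lambda/2+\beta$, and the constant term by $\operatorname{Re}\zeta_l-\lambda/2$. After $n-1$ steps we obtain (6).

*Step 2: the timer.* Choose $G_1,G_2$ with

$$|q_i|G\le G_i\le KG,\qquad \rho G_j=P_{ij}(\beta)G_i.$$

The two equalities are compatible by (4). The constant $K$ is independent of $\tau_a$ because $P_{12}/P_{21}$ and its reciprocal are bounded on $[0,\infty)$.

Let $E_i\ge0$ be the least number such that

$$|q_i^T\tilde p(t)|\le G_i\rho^{-\theta(t)}+E_i\tag{7}$$

whenever one of the signals in the statement has $\hat\sigma(t)=i$. It is finite because $G$ is.

Take such a signal and time, and hold mode $i$ after $t$. For $r>0$, put $\theta'=\min\{\theta(t)+r/\tau_a,N_0\}-1$. If $\theta'\ge0$, a switch to $j$ at time $t+r$ is admissible and does not change $\tilde p(t+r)$. So (7) gives

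$$|q_j^T\tilde p(t+r)|\le G_j\rho^{-\theta'}+E_j.$$

If $\theta'<0$, the same inequality follows from $|q_j|G\le G_j$. Moreover,

$$\rho^{-\theta'}\le\rho^{1-\theta(t)}e^{-\beta r}+\rho^{1-N_0}.$$

Applying (6), we find

$$|q_i^T\tilde p(t)|\le G_i\rho^{-\theta(t)}+\frac{G_j\rho^{1-N_0}+E_j}{P_{ij}(0)}.$$

Hence $E_i\le(G_j\rho^{1-N_0}+E_j)/P_{ij}(0)$ for both choices of $i$. Since $P_{12}(0)P_{21}(0)>1$, it follows that $E_i\le KG\rho^{1-N_0}$. Inequality (7) at $t=0$ completes the proof. *Q.E.D.*

**Theorem 1.** *Let the plant (2) satisfy (B1), and define $\rho$ by (4).*

*(i) If a controller of memory $0$ and any order achieves $(s,\gamma)$ with weight $\lambda$ on $\mathcal S(N_0,\tau_a)$ for some $s>0$, then*

$$1+\gamma\ge\kappa\rho^{N_0-1}.$$

*(ii) For $\lambda=0$, one has $\gamma_0(N_0,\tau_a)\le K'(K\rho)^{N_0}$, with $K'$ independent of $N_0$. A controller of order $n$ with identity resets attains this bound.*

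*(iii) For $\lambda=0$ and $n=N_p=2$,*

$$\lim_{N_0\to\infty}\gamma_0(N_0,\tau_a)^{1/N_0}=\rho.$$

*Proof.* (i) Combine Lemmas 2 and 3 with $i_0=1$, $p(0)=q_1/|q_1|$ and $p_k(0)=0$.

(ii) Use the controller

$$\dot{\hat x}=A_\sigma\hat x+u+L_\sigma(y-c_\sigma^T\hat x),\qquad u=-(A_\sigma+I)\hat x.\tag{8}$$

Without saturation, and with $e=x-\hat x$,

$$\dot e=(A_\sigma-L_\sigma c_\sigma^T)e+w_1-L_\sigma w_2,\qquad \dot{\hat x}=-\hat x+L_\sigma(c_\sigma^Te+w_2).$$

Suppose that, over any interval of length $t$ with $N$ switches, the transition matrix of $e$ has norm at most

$$K'R^Ne^{-\alpha t},\qquad\text{where }R\ge1\text{ and }\alpha\tau_a>\ln R.\tag{9}$$

On $\mathcal S(N_0,\tau_a)$ this is at most $K'R^{N_0}e^{-(\alpha-\ln R/\tau_a)t}$. After enlarging $K'$, convolution estimates give $\|z\|_2+\sup|u|\le K'R^{N_0}\|w\|_2$. Saturation is then inactive for small $s$, so $\gamma_0\le K'R^{N_0}$.

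It remains to obtain (9) with $R\le K\rho$. We use standard high-gain pole placement; compare [18]. Fix a matrix $H$ in observer companion form with all eigenvalues at $-2$. For $\alpha\ge1$, let $D=\operatorname{diag}(1,\alpha,\dots,\alpha^{n-1})$. In observer canonical coordinates, $L_i$ can be chosen so that $A_i-L_ic_i^T=\alpha DHD^{-1}$. This gives the norm bound in (9) with $R=K\alpha^{n-1}$.

Take $\alpha=K_1(1+\beta)$ with $K_1\ge1$. Since $\rho\ge\kappa(1+\beta)^{n-1}$, we have $R\le KK_1^{n-1}\rho$, whereas $\alpha\tau_a\ge K_1\ln\rho$. Because $\ln\rho\ge\ln P(0)>0$, a large $K_1$ independent of $\tau_a$ gives $\alpha\tau_a>\ln R$.

(iii) It suffices to obtain (9) with $R$ arbitrarily close to $\rho$. Fix $\alpha>\beta$, so that $\alpha\tau_a>\ln P(\alpha)$. In mode $i$, let $j$ be the other mode, $g=g_{ij}$, and $\zeta>0$ the zero of $\pi_{ij}$. Then $A_iq_i=\zeta q_i+q_j/g$.

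Write $e=e_iq_i+e_jq_j$, so that $c_i^Te=ge_j$. For $w=0$,

$$\dot e_i=\zeta e_i-k_1e_j,\qquad\dot e_j=e_i/g-k_2e_j,$$

where $L_i$ assigns $k_1,k_2$ freely. Put $\varphi=g(\zeta+\alpha)$ and $f=e_i-\varphi e_j$. For any $\omega>\alpha$, we can choose $k_1,k_2$ so that $\dot f=-\alpha f$ and $\dot e_j=f/g-\omega e_j$. Solving gives

$$e_j(t)=e^{-\omega t}e_j(0)+r(t),$$

$$e_i(t)=e^{-\alpha t}e_i(0)-\varphi\,(e^{-\alpha t}-e^{-\omega t})e_j(0)+\varphi\, r(t),$$

with $|r(t)|\le e^{-\alpha t}|f(0)|/(|g|(\omega-\alpha))$.

Since $|\varphi|=P_{ij}(\alpha)$, the norm $V_i=|e_i|+P_{ij}(\alpha)|e_j|$ satisfies

$$V_i(t)\le(1+\varepsilon)e^{-\alpha t}V_i(0),$$

where $\varepsilon\to0$ as $\omega\to\infty$. Also $V_j\le P_{ji}(\alpha)V_i$, because $P_{12}(\alpha)P_{21}(\alpha)\ge1$. The modes alternate, so (9) holds with $R=(1+\varepsilon)P(\alpha)$ once $\omega$ is large. Now let $\varepsilon\downarrow0$ and $\alpha\downarrow\beta$. *Q.E.D.*

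**Remark 1.** Theorem 1 of [4] states a weighted gain without reference to $N_0$. For any fixed weight satisfying (B1), part (i) shows that no such gain can be uniform in $N_0$, however large $\tau_a$ is. No refinement of the LMIs can change this.

### 3.3 Controllers Scheduled on Past Switches

If the controller remembers $m$ switches, its transposed loop foresees $m$ switches. The next proof exhausts this foresight with short bursts.

**Theorem 2.** *Consider the plant (2), and let $m\ge1$.*

*(i) Under (B2), $1+\gamma_m(N_0,\tau_a)\ge\kappa(N_0/m)^{n-1}$.*

*(ii) Suppose that $m=1$ or that all $A_i$ coincide, and put $\nu=1+(N_0+2/\tau_a)/m$. Then a controller of memory $m$ and order $mn$ achieves $s=\kappa\nu^{1/2-n}$ and $\gamma=K\nu^{n-1}$ on $\mathcal S(N_0,\tau_a)$.*

*In particular, under (B2), $\gamma_m$ has exact order $N_0^{n-1}$ as $N_0\to\infty$ with $m$ and $\tau_a$ fixed.*

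*Proof.* (i) Let $V(p)=\max_{i\le n}|\bar q_i^Tp|$ and $2\delta=\min_i\big(M_{ii}-\sum_{j\ne i}|M_{ij}|\big)$. There is $h_1\in(0,1]$ such that, whenever $i$ attains the maximum in $V(p)$ and $0\le h\le h_1$,

$$|\bar q_i^Te^{A_i^Th}p|\ge(1+2\delta h-Kh^2)V(p)\ge e^{\delta h}V(p).\tag{10}$$

By (1), we also have

$$|\bar q_i^Te^{A_i^Th}c_i|\le Kh^{n-1}.\tag{11}$$

Let $d=\lfloor N_0/(m+1)\rfloor$. The claim is trivial if $d=0$. Otherwise put $l_0=\lceil n/(\delta h_1)\rceil$, $J=d+l_0$, and

$$t_l=\frac n\delta\ln\frac J{J-l}\quad(0\le l\le d),\qquad T=t_d.$$

For $l<d$, write $T_l=t_{l+1}-t_l$ and $j=J-l-1$. Then

$$T_l\le\frac n{\delta j}\le h_1,\qquad e^{-\delta t_{l+1}}=(j/J)^n.\tag{12}$$

Fix $0<\varepsilon<\min_lT_l$. We build $\hat\sigma$, starting in mode $1$. In each cell $[t_l,t_{l+1}]$, the signal first makes $m$ switches at fixed instants of $(t_l,t_l+\varepsilon)$, each to the cyclically next mode. From $t_l+\varepsilon$ it takes a value $i_l\in\mathbf I[1,n]$ that is still to be chosen. There are at most $(m+1)d\le N_0$ switches, so every such signal is admissible.

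Start (5) with $|p(0)|=1$ and $p_k(0)=0$. For $t\le t_l$, the next $m$ switches and their adjacent modes are determined by $i_0,\dots,i_{l-1}$. Since $T$ is fixed, these choices also determine $p(t_l)$. We can therefore choose each $i_l$ in turn to attain the maximum in $V(p(t_l))$.

Suppose that the controller achieves $(s,\gamma)$. Lemma 2 gives $\|(p,v)\|_{[0,T]}+|p(T)|\le G$, where $G=K(1+\gamma)$. On cell $l$,

$$\dot p=A_{i_l}^Tp+c_{i_l}v+f,$$

where $f$ is supported in $[t_l,t_l+\varepsilon]$ and $\int|f|\le KG\sqrt\varepsilon$. Variation of constants, (10), (11) and the Cauchy–Schwarz inequality give

$$V(p(t_{l+1}))\ge e^{\delta T_l}V(p(t_l))-KT_l^{n-1/2}\|v\|_{[t_l,t_{l+1}]}-KG\sqrt\varepsilon.$$

Multiply by $e^{-\delta t_{l+1}}$, sum over $l$, and apply Cauchy–Schwarz again:

$$V(p(0))\le KG\Big[e^{-\delta T}+\Big(\sum_le^{-2\delta t_{l+1}}T_l^{2n-1}\Big)^{1/2}+d\sqrt\varepsilon\Big].$$

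By (12), $e^{-\delta T}=(l_0/J)^n$, and the sum is at most $KJ^{-2n}\sum_{j<J}j\le KJ^{2-2n}$. Letting $\varepsilon\to0$ gives $G\ge\kappa J^{n-1}$. Since $J\ge N_0/(2m)$, this proves (i).

(ii) We feed back a weighted least-squares estimate. Put $h=h_2/\nu$, where the constant $h_2\le1/(4\bar a+4)$ is small enough for Lemma 1. Let $\ell(t)$ be the time since the $m$th most recent switch, or $t$ if there have been fewer than $m$ switches. Under either hypothesis, $A_\sigma$ equals one matrix $A$ throughout $[t-\ell(t),t]$. Define

$$\psi_t(r)=e^{-A^Tr}c_{\sigma(t-r)},\qquad W(t)=\int_0^{\ell(t)}e^{-r/h}\psi_t(r)\psi_t(r)^Tdr.$$

Split this integral at the switches as $W=W_1+\dots+W_m$, with $W_1$ belonging to the current interval. The controller states obey

$$\dot\chi_l=-(h^{-1}I+A^T)\chi_l+W_lu\qquad(l\in\mathbf I[1,m]),$$

with the additional term $c_\sigma y$ for $l=1$. At a switch, $\chi_1^+=0$ and $\chi_l^+=\chi_{l-1}$ for $l\ge2$. With $\chi=\sum_l\chi_l$ and $\Omega=\{t:\ell(t)\ge h\}$, set

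$$u=-(2\bar a+2)W^{-1}\chi\ \text{ on }\Omega,\qquad u=0\ \text{ elsewhere}.$$

Lemma 1 gives $W\ge\kappa h^{2n-1}I$ on $\Omega$. This controller has memory $m$.

Consider first the unsaturated loop. Integrating the controller and plant equations gives

$$\chi-Wx=\int_0^{\ell(t)}e^{-r/h}\psi_t(r)\eta(t,r)\,dr,$$

$$\eta(t,r)=w_2(t-r)-c_{\sigma(t-r)}^T\int_0^re^{-A(r-r')}w_1(t-r')\,dr'.$$

Set $\eta=0$ for $r>\ell(t)$. Let $\tilde x=W^{-1}\chi-x$ on $\Omega$ and $\tilde x=0$ elsewhere. By Cauchy–Schwarz,

$$\kappa h^{2n-1}|\tilde x(t)|^2\le\tilde x^TW\tilde x\le\int_0^\infty e^{-r/h}\eta(t,r)^2dr.$$

The last integral is at most $K\|w\|_2^2$. Also $\|\eta(\cdot,r)\|_2\le Ke^{(\bar a+1)r}\|w\|_2$ and $1/h\ge4\bar a+4$, so its integral over $t$ is at most $Kh\|w\|_2^2$. Hence

$$\sup|\tilde x|\le Kh^{1/2-n}\|w\|_2,\qquad\|\tilde x\|_2\le Kh^{1-n}\|w\|_2.\tag{13}$$

If $t\notin\Omega$, then either $t<h$ or $(t-h,t]$ contains at least $m$ switches. Integrating this switch count shows that the complement of $\Omega$ occupies at most

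$$h+\frac hm\Big(N_0+\frac2{\tau_a}\Big)=h_2\le\frac12$$

of each unit interval. The state equation is

$$\dot x=\big(A_\sigma-(2\bar a+2)\mathbf 1_\Omega I\big)x+w_1-(2\bar a+2)\tilde x,$$

so its transition matrix over an interval of length $t$ is bounded by $Ke^{-t}$. With (13), this gives $\|z\|_2\le Kh^{1-n}\|w\|_2$ and $\sup|u|\le Kh^{1/2-n}\|w\|_2$. Saturation is therefore inactive for the stated $s$.

The final assertion follows from (i), (ii) and $\gamma_m\le\gamma_1$. *Q.E.D.*

The comparison is completed by the classical Kalman-type observer with forgetting factor [19]. We include the short argument.

**Theorem 3.** *Under (B3), one controller of order $n$, scheduled on the whole switching history, locally exponentially stabilizes (2) and achieves some $(s,\gamma)$ with $s>0$ on the set of all switching signals. The same holds for a general single-output plant of [4] satisfying (B3), with input matrices $B_i$, if some matrices $A_i+B_iF_i$ have a common quadratic Lyapunov function.*

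*Proof.* For (2), take $B_i=I$ and $F_i=-A_i-I$. Let $\vartheta=2\bar a+1$, $u=F_\sigma\hat x$, and

$$\dot{\hat x}=A_\sigma\hat x+B_\sigma u+W^{-1}c_\sigma(y-c_\sigma^T\hat x),$$

$$\dot W=-\vartheta W-A_\sigma^TW-WA_\sigma+c_\sigma c_\sigma^T,\qquad W(0)=I.$$

Variation of constants gives $W\le KI$, since $\vartheta>2\bar a$. It also gives $W\ge\kappa I$: use the initial value for $t\le1$, and (B3) on $[t-1,t]$ for $t\ge1$.

Without saturation, $V=e^TWe$ with $e=x-\hat x$ satisfies

$$\dot V\le-\vartheta V-(c_\sigma^Te)^2+K|e||w|\le-\tfrac\vartheta2V+K|w|^2.$$

The equation for $\hat x$ is uniformly exponentially stable and is driven by $(e,w)$ through bounded matrices. The cascade is thus uniformly exponentially stable, and

$$\|z\|_2+\sup|u|\le K\big(|x(0)|+|\hat x(0)|+\|w\|_2\big).$$

For small data, saturation is inactive. *Q.E.D.*

## 4 Illustrating Examples

**Example 1: alternating sensors.** In (2), let $a>1$ and

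$$A_1=A_2=\begin{bmatrix}a&1\\1&a\end{bmatrix},\qquad c_1=\begin{bmatrix}1\\0\end{bmatrix},\qquad c_2=\begin{bmatrix}0\\1\end{bmatrix}.$$

Here $q_1=c_2$, $q_2=c_1$ and $\pi_{12}(\zeta)=\pi_{21}(\zeta)=\zeta-a$. Assumptions (B1)–(B3) hold with $\lambda=0$, and (4) becomes $\rho=a+\ln(\rho)/\tau_a$. For fixed $\tau_a$, the theorems give the following laws.

| Controller matrices depend on | Growth of $1+$ optimal gain |
|---|---|
| current mode and transition, as in [4] | $\rho^{N_0+o(N_0)}$ |
| last $m\ge1$ switches | $\Theta(1+N_0/m)$ |
| whole switching history | $\Theta(1)$ |

For $a=3$ and $\tau_a=10,\ 1,\ 0.1$, the base is $\rho\approx3.11,\ 4.51,\ 39.9$, respectively.

**Example 2: an exact ADT threshold.** Add to Example 1 a stable mode with no sensor: $A_3=-bI$ and $c_3=0$, where $b>0$. All modes are stabilizable and detectable, as [4] requires. Put

$$\tau^*=\frac{\ln(a+b)}b.$$

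With $\beta$ defined from modes 1 and 2, we have $\beta>b$ when $\tau_a<\tau^*$, and $\beta<b$ when $\tau_a>\tau^*$.

*If $\tau_a<\tau^*$, then $\gamma_0(N_0,\tau_a)=\infty$ for all large $N_0$.* Consider (5) in mode 3 with a full timer and $p\ne0$, and perform the following round.

1. Switch to a mode $i\in\{1,2\}$ with $|q_i^Tp|\ge|p|/\sqrt2$.
2. Use Lemma 3, with chatter bound $N_0-2$, to multiply $|p|$ by at least $\kappa\rho^{N_0-3}$. The actual timer stays at or above one.
3. Return to mode 3, where $\dot p=-bp$, and wait $N_0\tau_a$ to refill the timer.

The round multiplies $|p|$ by at least $\kappa\rho^{-3}e^{(\beta-b)N_0\tau_a}$, which exceeds $2$ for large $N_0$. Repeating it makes $p$ unbounded. Lemma 2, whose proof does not use observability, then excludes every finite gain.

*If $\tau_a>\tau^*$, then $\gamma_0(N_0,\tau_a)<\infty$ for every $N_0$.* Use (8) with $L_3=0$ and the gains from Theorem 1(iii) for $\alpha=b$. In mode 3, retain the norm $V_i$ of the preceding mode; every norm of $e$ decays there at rate $b$. Thus (9) holds with $R=(1+\varepsilon)(a+b)$ for small $\varepsilon$.

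*With unlimited memory, no dwell time is needed.* Use the controller of Theorem 3, holding $W$ constant in mode 3. Then $W$ takes only values that occur for two-mode signals, so its bounds persist. In mode 3, $\dot V\le-bV+K|w|^2$, and the rest of the proof is unchanged.

For $a=3$ and $b=0.1$, the architecture of [4] therefore has threshold $\tau^*\approx11.3$, even with unrestricted order, on a plant that can be locally stabilized under arbitrary switching.

**Example 3: the plant of [4].** The third-order example in [4, Section 4] is designed there for $\tau_a\ge13.86$, and is described as not stabilizable under arbitrary switching. We show that Theorem 3 applies to it, writing $A_i,B_i,c_i^T$ for its matrices $A_{p,i},B_{p2,i},C_{p2,i}$.

Let $Y_i$ be the $3\times2$ matrix with upper block $I_2$ and $B_i^TY_i=0$, and take

$$X=\begin{bmatrix}7&7&0\\7&8&-6\\0&-6&37\end{bmatrix}>0.$$

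To two decimals, the matrices $Y_i^T(A_iX+XA_i^T)Y_i$ are

$$-\begin{bmatrix}5.02&4.34\\4.34&5.44\end{bmatrix},\qquad-\begin{bmatrix}18.76&18.43\\18.43&19.81\end{bmatrix}.$$

Both are negative definite by diagonal dominance. By Finsler's lemma, $F_i=-kB_i^TX^{-1}$ with $k$ large gives the common Lyapunov function $x^TX^{-1}x$.

To verify (B3), we use a relaxation argument as in [20]. Suppose that (B3) fails. Take trajectories with $|x(0)|=1$ and output energy tending to zero. A subsequence converges uniformly, and its mode indicators converge weak-$*$. The limit is a nowhere vanishing solution of

$$\dot x=(\alpha_1A_1+\alpha_2A_2)x,\qquad\alpha_i\ge0,\quad\alpha_1+\alpha_2=1,\quad\alpha_ic_i^Tx=0\quad\text{a.e.}$$

Both modes are observable, with observability determinants about $-7.33$ and $285$. If one output were nonzero at some time, the other mode would act alone on an interval with zero output, which is impossible. So both outputs vanish identically, and $x(t)$ is always a nonzero multiple of $x_*=(2,5,18)^T$. But $c_1^TA_1x_*\approx35.9$ and $c_1^TA_2x_*\approx62.3$ are both positive, so $c_1^T\dot x\ne0$. This contradiction proves (B3).

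The plant can thus be locally stabilized by saturated output feedback under arbitrary switching, with finite unweighted gain for some $s>0$. We do not claim the level $s=0.42$ used in [4], nor that our lower bounds apply to this plant.

## 5 Conclusions

For fully actuated single-sensor plants satisfying (B1), a gain exponential in the chatter bound is unavoidable with mode-dependent matrices, deadzone loops and linear resets. Additional controller states can improve the base by at most a constant factor, and not at all for planar two-mode plants. Under (B2), a single clock gives growth of order $N_0^{n-1}$, and no fixed number of remembered switches improves that order. Under (B3), scheduling on the whole history removes the growth.

The lower bounds use small disturbances, so they do not determine the largest disturbance energy for which a deadzone controller can keep the state bounded. That question remains open, as does the optimal finite-memory exponent when there are fewer than $n$ modes.
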